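\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On optimal accompanying laws and expansions in variation for the maximum of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F$ be an arbitrary distribution on $\mathbb{R}^d$. The law $F^n$ of the coordinatewise maximum of $n$ independent vectors with distribution $F$ is shown to be within $d/n$, in total variation, of the accompanying law $\exp(-n(1-F))$. For $n\ge 2d$, explicit accompanying charges reduce the order of the error to any power of $d/n$. For $d\ge2$ the worst-case error of the best max-infinitely divisible approximation has the exact order $\min(1,d/n)$. If $d\to\infty$ and $d/n\to0$, this error is equivalent to $d/(n\sqrt{2\pi e})$, and the accompanying law attains this constant. For the uniform distance, with the worst case taken over all dimensions, the best error is found for every $n$; it is equivalent to $0.1256\ldots/n$.

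\emph{Keywords: accompanying law, max-infinite divisibility, total variation, rate of convergence, correction terms}
\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb{R}^d$ with a common distribution function $F$, and let $M_n=X_1\vee\dots\vee X_n$ be their coordinatewise maximum. We use one letter for a measure and its distribution function, so $M_n$ has law $F^n$. If the sample size is replaced by an independent Poisson variable with mean $t$, the law of the maximum becomes
\[
B_t(x)=\exp\{-t(1-F(x))\},\qquad x\in\mathcal{X}:=[-\infty,\infty)^d,
\]
where the maximum of the empty sample is $(-\infty,\dots,-\infty)$. We call $B_n$ the \emph{accompanying law}. For laws and charges (signed measures) of total mass one, the distance in variation is $\|P-Q\|=\sup_A|P(A)-Q(A)|$, the supremum being over Borel sets.

In Gnedenko's theorem the convergence to the Gumbel law is often only logarithmic. Piterbarg and Scherbakova proposed to use accompanying laws in place of the limit. Their Theorem 2, written with the help of their Proposition 1, is as follows.

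\begin{theorem}[\cite{PS}]\label{PS}
Let $d=1$, and let $F$ have infinite right end point and belong to the Gumbel domain of attraction, with the standard normalizing constants $a_n,b_n$. Then
\[
\sup_x|P(M_n\le a_nx+b_n)-B_n(a_nx+b_n)|=O(1/n),\qquad n\to\infty .
\]
\end{theorem}

Two lines of earlier work suggest how to go further. The first concerns approximation on all Borel sets. For $d=1$ this theory is well developed, and it includes the rate $1/n$ and expansions of higher order, see \cite[Chapter 5]{Reiss}. For $d\ge2$ less is known. Convergence in variation to max-stable laws is studied in \cite{KR} and, under differentiability conditions, in \cite{FPR}. Poisson approximation of the process of exceedances, see \cite{Feidt}, leads to the bound $\|F^n-B_n\|\le d(1+\log n)/n$.

The second line concerns the best choice of the approximating law. For sums of independent identically distributed variables, Kolmogorov asked for the worst-case uniform distance to the class of infinitely divisible laws, and Arak found its order $n^{-2/3}$, see \cite{AZ}. The corresponding class for maxima was described in \cite{BR}. A law $G$ on $\mathcal{X}$ is \emph{max-infinitely divisible}, $G\in\mathcal{M}_d$, if $G^{1/m}$ is a distribution function for every natural $m$. This class contains all $B_t$ and all max-stable laws. Put
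\[
\psi(n,d)=\sup_F\inf_{G\in\mathcal{M}_d}\|F^n-G\|,\qquad
\psi_B(n,d)=\sup_F\|F^n-B_n\|,
\]
with $F$ running over all laws on $\mathbb{R}^d$. Every law on the line belongs to $\mathcal{M}_1$, so Kolmogorov's question for maxima begins at $d=2$.

In Section 2 we extend Theorem \ref{PS} to every $F$, every dimension and all Borel sets, with the bound $d/n$. For $n\ge2d$ and each natural $s$ we also construct charges whose error in variation is $O((d/n)^s)$, uniformly in $F$ and $d$. Section 3 compares these bounds with known ones. In Section 4 we prove that $\psi(n,d)$ has the order $\min(1,d/n)$ for all $d\ge2$, and that
\[
\psi(n,d)\sim\psi_B(n,d)\sim\frac{d}{n\sqrt{2\pi e}}\qquad\text{as }d\to\infty,\ d/n\to0 .
\]
Thus in this regime no max-infinitely divisible approximation improves even the constant in the worst-case error of $B_n$. Section 5 solves the same problem for the uniform distance, the worst case being taken over all $d$. There $B_n$ is not optimal, and $B_{n+a}$ with $a=0.6627\ldots$ is asymptotically optimal. The main estimate behind the lower bound for $\psi$ is proved in the Appendix.

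\section{Accompanying measures and expansions in variation}

We first write $F^n$ and $B_t$ as mixtures of one family of laws. The construction is the successive elimination of extreme observations used by Wald \cite{Wald} and Tukey \cite{Tukey} for tolerance regions. We add fictitious observations so that it also applies to Poisson samples with fewer than $d$ points.

Take a Borel map $\xi:(0,1]\to\mathbb{R}^d$ which carries Lebesgue measure to $F$, and put $\xi(s)=(-\infty,\dots,-\infty)$ for $s>1$. For $j=1,\dots,d$ define a linear order on $(0,\infty)$ as follows: $s\prec_js'$ if $\xi_j(s)>\xi_j(s')$, or if $\xi_j(s)=\xi_j(s')$ and $s<s'$.

Let $\eta\subset(0,\infty)$ have at least $d$ points, and finitely many in each bounded set. Select the $\prec_1$-first point $s_1$ of $\eta$, then the $\prec_2$-first point $s_2$ of $\eta\setminus\{s_1\}$, and so on up to $s_d$. The maximum of $\xi_j$ over $\eta$ is attained at one of $s_1,\dots,s_j$. Hence
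\begin{equation}\label{basis}
\bigvee_{s\in\eta}\xi(s)=\xi(s_1)\vee\dots\vee\xi(s_d).
\end{equation}
A tuple $\mathbf{s}=(s_1,\dots,s_d)$ of points of $\eta$ is the selected one if and only if it lies in
\[
\mathcal{A}=\{\mathbf{s}:\ s_i\prec_is_j\text{ for all }i<j\}
\]
and no other point of $\eta$ lies in $\bigcup_j\{s:s\prec_js_j\}$. Denote the Lebesgue measure of this union by $u(\mathbf{s})$. It is finite, and $u(\mathbf{s})\le1$ exactly when all $s_j\le1$.

If $\eta$ is a Poisson process of rate $t$, then (\ref{basis}) has law $B_t$. If $\eta$ consists of $n\ge d$ independent uniform points of $(0,1]$, then (\ref{basis}) has law $F^n$. By the multivariate Mecke formula in the first case, and by symmetry in the second, the selected tuple has on $\mathcal{A}$ the density
\begin{equation}\label{dens}
t^de^{-tu(\mathbf{s})},\qquad\text{respectively}\qquad
\frac{n!}{(n-d)!}(1-u(\mathbf{s}))^{n-d}\,\mathbf{I}\{u(\mathbf{s})\le1\}.
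\end{equation}
The first density integrates to one for every $t>0$. By uniqueness of Laplace transforms, $u$ carries Lebesgue measure on $\mathcal{A}$ to $u^{d-1}du/(d-1)!$. Moreover, all the densities (\ref{dens}) are functions of $u(\mathbf{s})$. So the conditional law $K(u,\cdot)$ of (\ref{basis}) given $u(\mathbf{s})=u$ can be taken the same for all of them. Denote
\[
p_t(u)=\frac{t^du^{d-1}e^{-tu}}{(d-1)!},\qquad
r_m(y)=\frac{n!}{(n-m)!\,n^m}\Big(1-\frac yn\Big)^{n-m}e^y\,\mathbf{I}\{y\le n\}.
\]
We have obtained, for $t>0$ and $n\ge d$,
\begin{equation}\label{mix}
B_t=\int_0^\infty K(u,\cdot)p_t(u)\,du,\qquad
F^n=\int_0^\infty K(u,\cdot)\,r_d(nu)\,p_n(u)\,du .
\end{equation}

Let $\Gamma_m$ be a gamma variable with shape $m$ and scale one. For $1\le m<n$, the function $r_m$ is the density of $n$ times a Beta$(m,n-m+1)$ variable with respect to the law of $\Gamma_m$. Its maximum is at $y=m$. The Stirling sequence $\sigma_k=k!\,e^kk^{-k-1/2}$ decreases, so
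\begin{equation}\label{sup}
\max_yr_m(y)=\frac{\sigma_n}{\sigma_{n-m}}\sqrt{\frac n{n-m}}\le\sqrt{\frac n{n-m}} .
\end{equation}

Next we expand $r_m$ in Laguerre polynomials. For $m=0,1,\dots$ they are defined by
\begin{equation}\label{gen}
\sum_{j\ge0}z^jL_j^{(m-1)}(y)=(1-z)^{-m}e^{-yz/(1-z)} .
\end{equation}
Write $(m)_j=m(m+1)\cdots(m+j-1)$. For $m\ge1$ these polynomials form a complete orthogonal system for the law of $\Gamma_m$, and
\[
L_j^{(m-1)}(y)=\frac{(m)_j}{j!}\sum_{i=0}^j\binom ji\frac{(-y)^i}{(m)_i},\qquad
EL_j^{(m-1)}(\Gamma_m)^2=\frac{(m)_j}{j!},
\]
see \cite[Chapter V]{Szego}. The moments of the beta law give $E\,\Gamma_m^ir_m(\Gamma_m)=n^i(m)_i/(n+1)_i$. Therefore, in mean square,
\begin{equation}\label{alpha}
r_m=\sum_{j\ge0}\alpha_jL_j^{(m-1)},\qquad
\alpha_j=\sum_{i=0}^j\binom ji\frac{(-n)^i}{(n+1)_i}.
\end{equation}

The coefficients $\alpha_j$ do not depend on $m$. We may thus estimate them using a value of $m$ much larger than $d$. Let $n\ge2d$ and $m=\lceil n/2\rceil$. By Parseval's identity and (\ref{sup}),
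\[
\sum_{j\ge1}\alpha_j^2\frac{(m)_j}{j!}=Er_m(\Gamma_m)^2-1\le\sqrt3-1<1 .
\]
The ratio $(d)_j/(m)_j$ does not increase in $j$. Hence for $k\ge1$
\begin{equation}\label{tail}
E\Big(r_d(\Gamma_d)-\sum_{j<k}\alpha_jL_j^{(d-1)}(\Gamma_d)\Big)^2
=\sum_{j\ge k}\alpha_j^2\frac{(d)_j}{j!}\le\frac{(d)_k}{(n/2)_k}.
\end{equation}

It remains to identify the terms which (\ref{alpha}) produces in (\ref{mix}). By (\ref{gen}), $L_j^{(d-1)}(nu)p_n(u)$ is the coefficient of $z^j$ in $p_{n/(1-z)}(u)$. Differentiate under the integral in (\ref{mix}) at $z=0$. We see that the mixture of $K$ with this weight has as its distribution function the coefficient of $z^j$ in
\[
B_{n/(1-z)}(x)=B_n(x)\exp\{-n(1-F(x))z/(1-z)\}.
\]
This coefficient is given by (\ref{gen}) with $m=0$. Accordingly, define the \emph{accompanying charges} by their distribution functions
\begin{equation}\label{charges}
B_{n,k}(x)=B_n(x)\sum_{j=0}^{k-1}\alpha_jL_j^{(-1)}\big(n(1-F(x))\big).
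\end{equation}
They have total mass one. Here $\alpha_0=L_0^{(-1)}=1$ and
\[
\alpha_1=\frac1{n+1},\quad \alpha_2=\frac{2-n}{(n+1)(n+2)},\quad
L_1^{(-1)}(y)=-y,\quad L_2^{(-1)}(y)=\frac{y^2}2-y .
\]

\begin{theorem}\label{main}
Let $F$ be any distribution on $\mathbb{R}^d$.
\begin{enumerate}
\item If $n>d$, then $P(M_n\in A)\le(1-d/n)^{-1/2}B_n(A)$ for every Borel set $A$, and
\[
\|F^n-B_n\|\le1-\sqrt{1-d/n}\le d/n .
\]
\item If $n\ge2d$, then for every $k\ge1$
\[
\|F^n-B_{n,k}\|\le\frac12\sqrt{\frac{(d)_k}{(n/2)_k}}\le\frac{\sqrt{k!}}2\Big(\frac{2d}n\Big)^{k/2},
\]
and $\|F^n-B_{n,k}\|\to0$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

Indeed, the first inequality follows from (\ref{mix}) and (\ref{sup}). It gives $F^n(A)-B_n(A)\le(1-\sqrt{1-d/n})F^n(A)$, and hence the second one. The charge $F^n-B_{n,k}$ has total mass zero. By (\ref{mix}), its norm is at most half the mean absolute value of the remainder in (\ref{tail}). So statement 2 follows from the Cauchy--Schwarz inequality and $(d)_k\le k!\,d^k$.

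Taking $k=2s$ gives the error $O((d/n)^s)$. We shall also need the first correction term separately.

\begin{corollary}\label{first}
There is an absolute constant $C$ such that for all $F$ and $n\ge2d$
\begin{equation}\label{second}
\Big\|F^n-B_n+\frac n2\,\partial_t^2B_t\big|_{t=n}\Big\|\le C(d/n)^{3/2}.
\end{equation}
Moreover,
\[
\|F^n-B_n\|\le\frac{\kappa_d}n+C(d/n)^{3/2},\qquad \kappa_d:=\tfrac14E|(\Gamma_d-d)^2-d| .
\]
\end{corollary}

To see this, use (\ref{tail}) with $k=3$, the relations $\alpha_1=n^{-1}+O(n^{-2})$ and $\alpha_2=-n^{-1}+O(n^{-2})$, and the identity
\[
L_2^{(d-1)}(nu)-L_1^{(d-1)}(nu)=\frac{(nu-d)^2-d}2=\frac{n^2}2\,\frac{\partial_t^2p_t(u)|_{t=n}}{p_n(u)} .
\]

From now on $N$ is a standard normal variable. We have $\kappa_1=2e^{-2}$. The central limit theorem, together with boundedness of the normalized fourth moments, gives
\begin{equation}\label{kappa}
\kappa_d/d\to\tfrac14E|N^2-1|=(2\pi e)^{-1/2},\qquad d\to\infty .
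\end{equation}

\section{Comparison with earlier results}

The distance in variation dominates the uniform distance and is unchanged by the normalization $a_nx+b_n$. So Theorem \ref{PS} is contained in statement 1 of Theorem \ref{main} for $d=1$. In that dimension the rates are classical. Hall and Wellner \cite{HW} showed that
\begin{equation}\label{HW}
\max_{0\le u\le1}|(1-u)^n-e^{-nu}|\sim2e^{-2}/n ,
\end{equation}
and expansions in variation are given in \cite{Reiss}. Substituting $u=1-F(x)$ in (\ref{HW}) bounds $|F^n(x)-B_n(x)|$ in any dimension. By inclusion and exclusion this gives $O(2^d/n)$ for rectangles, but it gives no bound for general Borel sets.

The usual way to treat such sets is through exceedances. The sample points which fall in a set $A$ form a process within distance $F(A)$ of the Poisson process with the same intensity. This is Michel's argument combined with the Stein--Chen bound, see \cite[(1.2)]{Feidt}. Suppose that the margins are continuous, and let $A$ be the set where some coordinate exceeds its $(1-p)$-quantile. One obtains $\|F^n-B_n\|\le dp+de^{-np}$, and the best $p$ gives $d(1+\log n)/n$. Theorem \ref{main} uses no threshold and removes the logarithm.

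Several ingredients of Section 2 are known. The beta law of $u(\mathbf{s})$ goes back to \cite{Wald}, \cite{Tukey}. Its gamma law in the Poisson case is an instance of results on stopping sets, see \cite{Zuyev} and the recent paper \cite{LM}. Diaconis and Freedman \cite{DF} compared beta and gamma laws through a bound on the density ratio in their work on finite de Finetti theorems, and the constant $E|N^2-1|$ appears there. These results compare two given laws. The lower bounds of Sections 4 and 5 concern the whole class $\mathcal{M}_d$, and we know of no earlier result of this kind.

Theorem \ref{main} also gives rates in the limit theorem itself. Here is the case of generalized Pareto tails.

\begin{corollary}\label{GP}
Let $G$ be a max-stable law on $\mathbb{R}^d$ with standard Gumbel margins. Suppose that $1-F(x)=-\log G(x)$ whenever all $x_j\ge x_0$. Then
\[
\|F^n(\cdot+\log n)-G\|\le d/n+d\exp(-ne^{-x_0}).
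\]
\end{corollary}

Indeed, $B_n(x+\log n)=G^n(x+\log n)=G(x)$ if all $x_j\ge x_0-\log n$. So these two measures coincide on the orthant $(x_0-\log n,\infty)^d$. They give its complement the same mass, which is at most $d\exp(-ne^{-x_0})$.

\begin{remark}
After a transformation of the margins, Corollary \ref{GP} has the setting of Theorem 2.1 in \cite{FPR}. That theorem assumes partial derivatives of order $d$ and asserts convergence without a rate.
\end{remark}

\section{The best approximation in variation}

\begin{theorem}\label{opt}
\begin{enumerate}
\item For fixed $d\ge1$, $n\psi_B(n,d)\to\kappa_d$ as $n\to\infty$.
\item If $d\to\infty$ and $d/n\to0$, then
\[
\psi(n,d)\sim\psi_B(n,d)\sim\frac d{n\sqrt{2\pi e}} .
\]
\item There is an absolute constant $c>0$ such that for all $d\ge2$ and $n\ge1$
\[
c\min(1,d/n)\le\psi(n,d)\le\psi_B(n,d)\le\min(1,d/n).
\]
\end{enumerate}
\end{theorem}

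The upper bounds follow from Theorem \ref{main}, Corollary \ref{first} and (\ref{kappa}). The three subsections below prove the three lower bounds.

We use two simple properties of $\mathcal{M}_d$. First, max-infinite divisibility is preserved by coordinate projections and by nondecreasing maps of the coordinates, because these commute with $\vee$. Second, every $G\in\mathcal{M}_d$ is the pointwise limit of $\exp\{-m(1-G^{1/m})\}$ as $m\to\infty$. So it is a pointwise limit of distribution functions of the form
\begin{equation}\label{CP}
\exp(-\nu\{w:w\not\le x\}),\qquad\nu\text{ a finite measure}.
\end{equation}
The function (\ref{CP}) is the law of the maximum of the points of a Poisson process with intensity $\nu$.

\subsection{Distributions concentrated on the axes}

Divide $(0,\infty)$ into finitely many intervals, with $1$ among the division points. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard exponential variables. Let $\phi_0(y)$ be the conditional mean of $1-\zeta$ given that $\zeta$ lies in the interval containing $y$. Put
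\[
I=E\phi_0(\zeta)^2,\qquad\phi=\phi_0/\sqrt I .
\]
The function $\phi$ does not increase, and it takes distinct nonzero values on distinct intervals. Denote its range by $S$, the least element of $S$ by $s_*$, and the law of $\phi(\zeta)$ by $q$. This law has mean zero and variance one. Put $Q=q^{\otimes d}$. Along a sequence of nested partitions which generates the Borel sets we have $I\to1$.

Let $n/d$ be larger than $2$ and than all division points. Choose a coordinate uniformly at random and give it the value $\phi(nU/d)$, where $U$ is an independent uniform variable on $(0,1)$. Give all other coordinates the value $s_*$. Let $F$ be the law of this vector, and write $P=F^n$.

Fix a nondecreasing map $\pi:[-\infty,\infty)\to S$ which is the identity on $S$, and apply it to each coordinate. It leaves $P$ unchanged. In a Poisson sample of mean size $n\tau$, the values $nU/d$ belonging to different coordinates form independent Poisson processes of rate $\tau$ on $(0,n/d)$. Hence $\pi$ carries $B_{n\tau}$ to the law of $(\phi(\zeta_j/\tau))_{j\le d}$. In particular it carries $B_n$ to $Q$, and $\|P-Q\|\le d/n$. Differentiating twice in $\tau$ and using (\ref{second}), we get
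\begin{equation}\label{PQ}
\sum_{x\in S^d}\Big|P\{x\}-\Big(1-\frac{H(x)}{2n}\Big)Q\{x\}\Big|\le C(d/n)^{3/2},
\end{equation}
where
\[
H(x)=E\big[(\zeta_1+\dots+\zeta_d-d)^2-d\ \big|\ \phi(\zeta_j)=x_j,\ j\le d\big].
\]
For fixed $d$ it follows that $n\|F^n-B_n\|\ge n\|P-Q\|\to\frac14E_Q|H|$. By martingale convergence, $\frac14E_Q|H|\to\kappa_d$ as the partition is refined. This proves statement 1.

\subsection{Growing dimension}

For $x\in S^d$ put
\[
Z=d^{-1/2}\sum_jx_j,\qquad V=d^{-1}\sum_jx_j^2 .
\]
Expanding the square in the definition of $H$ gives $H=I\sum_{i\ne j}x_ix_j+\sum_j\chi(x_j)$, where $\chi$ does not depend on $d$ and has mean zero under $q$. Hence
\begin{equation}\label{H}
E_Q|H/d-I(Z^2-1)|\to0,\qquad d\to\infty .
\end{equation}
By (\ref{PQ}), $Z$ is therefore slightly more concentrated near zero under $P$ than under $Q$. The next proposition says that a max-infinitely divisible law close to $Q$ cannot reproduce this effect. It is proved in the Appendix.

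\begin{proposition}\label{test}
Let $q$ be a law with finite support $S\subset\mathbb{R}\setminus\{0\}$, mean zero and variance one, and let $Q=q^{\otimes d}$. Let $h$ be an even $C^\infty$ function with compact support, nonincreasing on $[0,\infty)$, with $h(0)=1$. Put $\bar h=Eh(N)$. There exist positive constants $C,\delta_0,d_0$, depending only on $q$ and $h$, and functions $\Psi=\Psi_d$ on $S^d$, $d\ge d_0$, such that
\begin{equation}\label{Psi1}
E_Q\Psi=0,\qquad\max_{S^d}\big|\Psi-\bar h+h(Z/\sqrt V)\big|\to0\quad\text{as }d\to\infty,
\end{equation}
and, for every $G\in\mathcal{M}_d$ concentrated on $S^d$ with $\delta:=\|G-Q\|<\delta_0$,
\begin{equation}\label{Psi2}
E_G\Psi\ge-C\delta^{3/2}.
\end{equation}
\end{proposition}

Fix the partition and $h$, and let $d\to\infty$, $\varepsilon:=d/n\to0$. We bound $\|P-G\|$ from below for $G\in\mathcal{M}_d$. The map $\pi$ does not increase this distance, so we may assume that $G$ is concentrated on $S^d$. We may also assume that $\|P-G\|\le\varepsilon$, since otherwise the required bound holds. Then $\|G-Q\|\le2\varepsilon$, and (\ref{Psi2}) gives $E_G\Psi\ge-C\varepsilon^{3/2}$.

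Under $Q$ the pair $(Z,V)$ converges in law to $(N,1)$, and $E_QZ^4$ is bounded. So (\ref{PQ}), (\ref{H}) and (\ref{Psi1}) give
\[
E_P\Psi=-\frac1{2n}E_Q[H\Psi]+O(\varepsilon^{3/2})
=-\frac{\varepsilon I}2E[(1-N^2)h(N)]+o(\varepsilon).
\]
By (\ref{Psi1}), $\max\Psi-\min\Psi\le1+o(1)$. Therefore, uniformly in $G$,
\[
(1+o(1))\|P-G\|\ge E_G\Psi-E_P\Psi\ge\frac{\varepsilon I}2E[(1-N^2)h(N)]+o(\varepsilon).
\]
Thus $\liminf\psi(n,d)/\varepsilon\ge\frac I2E[(1-N^2)h(N)]$. Now let $I\to1$, and let $h$ tend to the indicator of $[-1,1]$. Since
\[
\frac12\int_{-1}^1(1-z^2)\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\frac1{\sqrt{2\pi e}},
\]
statement 2 follows.

\subsection{Arbitrary dimension and sample size}

Let $d=2$, and let $F$ put mass $1/(2n)$ at each of $(1,0)$ and $(0,1)$, and the rest at $(0,0)$. For $P=F^n$,
\[
P(0,1)P(1,0)-P(0,0)=\Big(1-\frac1n+\frac1{4n^2}\Big)^n-\Big(1-\frac1n\Big)^n\ge\frac1{4en}.
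\]
On the other hand, (\ref{CP}) shows that $G(0,1)G(1,0)\le G(0,0)$ for all $G\in\mathcal{M}_2$. Hence $\psi(n,2)\ge1/(12en)$.

The function $\psi(n,d)$ does not decrease in $d$, as one sees by appending constant coordinates and projecting. By statement 2 there are $d_1$ and $\varepsilon_1>0$ such that $\psi(n,d)\ge d/(5n)$ whenever $d_1\le d\le\varepsilon_1n$. Given $d\ge2$, put $d'=\min(d,\lfloor\varepsilon_1n\rfloor)$. If $d'\ge d_1$, use $\psi(n,d)\ge d'/(5n)$. Otherwise $\min(d,n)$ is bounded by an absolute constant, and we use $\psi(n,d)\ge1/(12en)$. This proves statement 3.

\begin{remark}
For fixed $d\ge2$, Theorem \ref{opt} gives the exact constant for $\psi_B$, but only the order of $\psi$. We do not know the limit of $n\psi(n,d)$ in this case.
\end{remark}

\section{The best approximation in the uniform distance}

We return to the distance used in Theorem \ref{PS}. By (\ref{HW}), the error is now $O(1/n)$ in all dimensions at once, so we consider
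\[
\rho_n=\sup_{d\ge1}\ \sup_F\ \inf_{G\in\mathcal{M}_d}\ \sup_x|F^n(x)-G(x)| .
\]

\begin{theorem}\label{unif}
For every $n\ge1$,
\begin{equation}\label{rho}
\rho_n=\inf_{t>0}\ \max_{0\le u\le1}|(1-u)^n-e^{-tu}| .
\end{equation}
Let $r$ be the positive root of $r\tanh r=1$, and let $a=\sqrt{r^2-1}=0.6627\ldots$. Then
\[
n\rho_n\to ae^{-1-a}=0.1256\ldots,
\]
and the laws $B_{n+a}$ attain this constant.
\end{theorem}

The constant for $B_n$ is $2e^{-2}=0.2706\ldots$, more than twice as large.

The choice $G=B_t$ shows that $\rho_n$ is at most the right side of (\ref{rho}), which is less than one. For the converse, fix $\delta\in(\rho_n,1)$. Let $F$ be uniform on the $d$ unit coordinate vectors. For $A\subset\{1,\dots,d\}$ let $x_A$ have coordinates $0$ on $A$ and $1$ elsewhere. Then $F^n(x_A)=(1-|A|/d)^n$. There is a law $G$ of the form (\ref{CP}) which differs from $F^n$ by less than $\delta$ at all these points.

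Let $\lambda_k$ be the average of $-\log G(x_A)$ over all $A$ with $|A|=k$. It is the $\nu$-integral of the probability that $w\not\le x_A$ for a random $k$-set $A$. For each $w$ this probability is either identically one, or is the probability that $A$ meets the fixed set $\{i:w_i>0\}$. In both cases it is a nonnegative concave function of $k=0,\dots,d$. Hence $\lambda_k/k$ does not increase. For $u=k/d\le v=l/d$, $k\ge1$, we get
\[
\big((1-u)^n-\delta\big)_+^{1/u}\le e^{-d\lambda_k/k}\le e^{-d\lambda_l/l}\le\big((1-v)^n+\delta\big)^{1/v}.
\]
The inequality between the outer terms also holds for $u>v$, because $(1-u)^{1/u}$ decreases. As $d$ is arbitrary, it holds for all rational $u,v\in(0,1]$. The supremum of its left side over $u$ lies in $(0,1)$; call it $e^{-t}$. Then $|(1-u)^n-e^{-tu}|\le\delta$ for rational $u\in(0,1]$, and by continuity on $[0,1]$. This proves (\ref{rho}).

Since $\rho_n=O(1/n)$, the value $u=1/n$ shows that only $t=n+b$ with bounded $b$ need be considered. Uniformly in such $b$ and in $0\le y\le n$,
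\[
n\big((1-y/n)^n-e^{-(n+b)y/n}\big)=e^{-y}(by-y^2/2)+o(1).
\]
The main term increases with $b$. So its uniform norm on $[0,\infty)$ is least when its maximum and its minimum have the same absolute value. For $b>0$ and $\beta=\sqrt{1+b^2}$, the extrema are at $y=1+b\mp\beta$, and their absolute values are $(\beta-1)e^{\beta-1-b}$ and $(\beta+1)e^{-\beta-1-b}$. These are equal exactly when $\beta\tanh\beta=1$, that is, when $b=a$. Their common value is then their geometric mean $ae^{-1-a}$. Theorem \ref{unif} is proved.

\section{Appendix. Proof of Proposition \ref{test}}

No relation between $\delta$ and $d$ is assumed, so an additive error from the central limit theorem could be much larger than $\delta$. To avoid such errors we build $\Psi$ from the solution of Stein's equation for the normal law, in the leave-one-out form familiar from Stein's method. Then $E_G\Psi$ is controlled by the signs of certain covariances.

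Below, $c$ and $C$ are positive constants depending only on $q$ and $h$. We take $d$ large and $\delta$ small, with thresholds which also depend only on $q$ and $h$. As before, $s_*=\min S$.

\subsection{The test function}

Put
\[
g(z)=e^{z^2/2}\int_z^\infty(\bar h-h(y))e^{-y^2/2}dy,\qquad\text{so that}\quad zg(z)-g'(z)=\bar h-h(z).
\]
The integrand is even and has integral zero. On $(0,\infty)$ it changes sign once, from minus to plus. Hence $g$ is odd, and $g(z)>0$ for $z>0$. To the right of the support of $h$ we have $g(z)=\bar h\int_0^\infty e^{-zs-s^2/2}ds$. Therefore $|g^{(k)}(z)|\le C(1+|z|)^{-k-1}$ for $k=0,1,2$.

Let $\bar g(y)=Eg(N+y)$. Then $\bar g(0)=0$ and $\bar g'(0)=E[Ng(N)]>0$. For $y>0$,
\[
\bar g(y)=\frac1{\sqrt{2\pi}}\int_0^\infty g(z)\big(e^{-(z-y)^2/2}-e^{-(z+y)^2/2}\big)dz>0 .
\]
Consequently
\begin{equation}\label{gbar}
\inf_{0<y\le y_0}\bar g(y)/y>0\qquad\text{for every }y_0>0 .
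\end{equation}

Let $Z_{(j)}=Z-x_j/\sqrt d$ and $V_{(j)}=V-x_j^2/d$. Since $0\notin S$, the values of $V$ and $V_{(j)}$ lie in a fixed compact interval $J\subset(0,\infty)$. Define
\[
f(z,v)=v^{-1/2}g(z/\sqrt v)-\theta_dh(z),\qquad f_j=f(Z_{(j)},V_{(j)}),\qquad
\Psi=\frac1{\sqrt d}\sum_jx_jf_j ,
\]
where $\theta_d$ is chosen so that $E_Qf_j=0$. By the central limit theorem and the law of large numbers, $\theta_d\to Eg(N)/\bar h=0$. The function $f$ and its partial derivatives up to order two are bounded on $\mathbb{R}\times J$, uniformly in $d$.

As $f_j$ does not depend on $x_j$, we have $E_Q\Psi=0$. Taylor's formula gives $f_j=f(Z,V)-x_jd^{-1/2}\partial_zf(Z,V)+O(1/d)$. So, uniformly on $S^d$,
\begin{align*}
\Psi&=Zf(Z,V)-V\partial_zf(Z,V)+O(d^{-1/2})\\
&=\bar h-h(Z/\sqrt V)+O(|\theta_d|+d^{-1/2}).
\end{align*}
This proves (\ref{Psi1}).

\subsection{Bounds on the intensity}

Let $G$ be as in the proposition. The laws $G^{1/m}$ are concentrated on the finite set $S^d$, and both sides of (\ref{Psi2}) are continuous in $G$. By (\ref{CP}) we may therefore assume that $G$ is the law of the maximum $Y$ of a Poisson process on $S^d$ with finite intensity $\nu$. Here the maximum of the empty set is $(s_*,\dots,s_*)$.

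For a function $\varphi$ on $S^d$ put $\Delta_w\varphi(x)=\varphi(x\vee w)-\varphi(x)$. The covariance identity for Poisson processes \cite[Theorem 20.2]{LP} takes the form
\begin{equation}\label{cov}
\Cov_G(\varphi_1,\varphi_2)=\int_0^1\!\!\int E\big[\Delta_w\varphi_1(Y)\,\Delta_w\varphi_2(Y_s)\big]\,\nu(dw)\,ds .
\end{equation}
The vector $Y_s$ is the maximum of the process obtained by keeping each point with probability $s$ and adding an independent Poisson process with intensity $(1-s)\nu$. We need only that $Y$ and $Y_s$ both have law $G$.

For $A\subset\{1,\dots,d\}$ let $Z_A=d^{-1/2}\sum_{i\in A}x_i$, and let $|w|_A$ be the number of $i\in A$ with $w_i\ne s_*$. We write $|w|$ when $A$ is the whole set. Since $\Delta_wZ_A=d^{-1/2}\sum_{i\in A}(w_i-x_i)_+$,
\begin{equation}\label{jump}
0\le\Delta_wZ_A\le\frac{C|w|_A}{\sqrt d},\quad
E_Q\Delta_wZ_A\ge\frac{c|w|_A}{\sqrt d},\quad
\Var_Q\Delta_wZ_A\le\frac{C|w|_A}d .
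\end{equation}
For $\delta\le q\{s_*\}/2$ we have
\begin{equation}\label{marg}
\nu\{w_j\ne s_*\}=-\log G\{x_j=s_*\}\le C,\qquad\text{hence}\quad\int|w|\,\nu(dw)\le Cd .
\end{equation}

We claim that for some constant $k_0\ge8$
\begin{equation}\label{levy}
\int_{|w|\ge k_0}\min(1,|w|^2/d)\,\nu(dw)\le C\delta .
\end{equation}
Apply (\ref{cov}) to $\varphi_1=\arctan Z_A$ and $\varphi_2=\arctan Z_{A^c}$. They are bounded and independent under $Q$, so the left side is at most $C\delta$. They are nondecreasing, so the integrand is nonnegative.

Say that $A$ \emph{splits} $w$ if both $|w|_A$ and $|w|_{A^c}$ are at least $|w|/4$. Suppose that $A$ splits $w$ and $|w|\ge k_0$, with $k_0$ large. By (\ref{jump}) and Chebyshev's inequality, the event
\[
\{|Z_A|\le4,\ \Delta_wZ_A\ge\tfrac12E_Q\Delta_wZ_A\}
\]
has $Q$-probability at least $7/8$, and so $G$-probability at least $3/4$. On this event $\Delta_w\varphi_1\ge c\min(1,|w|/\sqrt d)$. The same holds for $\varphi_2$. Whatever the joint law of $Y$ and $Y_s$, the two bounds hold together with probability at least $1/2$. Thus the expectation in (\ref{cov}) is at least $c\min(1,|w|^2/d)$.

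A uniformly chosen subset $A$ splits $w$ with probability at least $1-4/|w|\ge1/2$. Averaging over $A$ proves (\ref{levy}).

\subsection{Removal of large points}

Under $Q$ the variable $Z(x\vee w)$ has mean at least $c|w|/\sqrt d$ and variance at most $C$. Recall that $h$ has compact support and $V\in J$. So we can fix a constant $R\ge1$ such that $h(Z/\sqrt V)$, evaluated at $x\vee w$, has $Q$-mean at most $\bar h/2$ whenever $|w|>R\sqrt d$. Call such $w$ \emph{large}.

By (\ref{levy}), the total intensity $\lambda$ of large points is at most $C\delta$. Let $\nu'$ be the restriction of $\nu$ to the other points, and let $G'$ be the law of their maximum. Then
\begin{equation}\label{Gprime}
\|G'-Q\|\le\delta+\lambda\le C\delta,\qquad\int|w|^2\,\nu'(dw)\le Cd .
\end{equation}
The second bound follows from (\ref{marg}) for $|w|<k_0$ and from (\ref{levy}) for $k_0\le|w|\le R\sqrt d$.

By (\ref{Psi1}) and (\ref{Gprime}), for every large $w$
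\[
E_{G'}\Psi(x\vee w)\ge\bar h/2-o(1)-C\delta\ge0 .
\]
The large points are independent of the others, and the maximum of a nonempty set of large points is large. Conditioning on them gives $E_G\Psi\ge e^{-\lambda}E_{G'}\Psi$. It remains to bound from below
\begin{equation}\label{split}
E_{G'}\Psi=\frac1{\sqrt d}\sum_jE_{G'}x_j\,E_{G'}f_j+\frac1{\sqrt d}\sum_j\Cov_{G'}(x_j,f_j).
\end{equation}

\subsection{The first sum in (\ref{split})}

Since $E_Qf_j=0$, we have $|E_{G'}f_j|\le C\delta$. Put
\[
T=d^{-1/2}\sum_j\operatorname{sign}(E_{G'}x_j)\,x_j .
\]
The first term of (\ref{split}) is then at most $C\delta\,E_{G'}T$ in absolute value.

We have $E_QT=0$ and $\Var_QT\le1$. Also $|\Delta_wT|\le C|w|/\sqrt d$, so (\ref{cov}) applied to $G'$, together with (\ref{Gprime}), gives $\Var_{G'}T\le C$. Take a maximal coupling of $G'$ and $Q$, and let $U$ be the difference of the two values of $T$. Then $EU=E_{G'}T$ and $\Var U\le C$, while $U\ne0$ with probability at most $C\delta$. By the Cauchy--Schwarz inequality,
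\[
(EU)^2\le C\delta\,\big(\Var U+(EU)^2\big).
\]
For small $\delta$ this gives $E_{G'}T\le C\sqrt\delta$. Hence the first term of (\ref{split}) is at least $-C\delta^{3/2}$.

\subsection{The covariances in (\ref{split}) are nonnegative}

Fix $j$. The function $x_j$ is a constant minus a positive linear combination of the indicators $\mathbf{I}\{x_j\le s\}$, $s\in S$. So it suffices to show, for each $s\in S$, that
\begin{equation}\label{goal}
E_{G'}f_j\ge E_{G^0}f_j,\qquad G^0:=G'(\,\cdot\mid x_j\le s).
\end{equation}

Let $k(w)$ be the number of $i\ne j$ with $w_i\ne s_*$. Since $f$ is Lipschitz, for all $w$
\begin{equation}\label{lip}
|\Delta_wf_j|\le Ck(w)/\sqrt d .
\end{equation}
We first prove that for every fixed $R'$ there is $c(R')>0$ such that
\begin{equation}\label{pos}
E_{G^0}\Delta_wf_j\ge c(R')\,k(w)/\sqrt d\qquad\text{whenever }k(w)\le R'\sqrt d,
\end{equation}
provided that $d$ is large and $\delta$ is small, depending on $R'$.

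Write $k=k(w)$. The case $k=0$ is trivial, so let $k\ge1$. Put $D=\Delta_wZ_{(j)}$ and $\bar D=E_QD$. By (\ref{jump}), $ck/\sqrt d\le\bar D\le CR'$. As $|\Delta_wV_{(j)}|\le Ck/d$,
\[
\Delta_wf_j=D\int_0^1\partial_zf(Z_{(j)}+\tau D,V_{(j)})\,d\tau+O(k/d).
\]
Replace $D$ by $\bar D$ inside the integral. This changes the $Q$-mean by at most
\[
C\,E_Q\big[D\,|D-\bar D|\big]\le C\frac k{\sqrt d}\sqrt{\frac kd}=o(k/\sqrt d).
\]
The outer factor $D$ is a sum of $k$ terms $d^{-1/2}(w_i-x_i)_+$. In the term with index $i$, delete the contribution of $x_i$ from $Z_{(j)}$ and $V_{(j)}$. This changes the integral by $O(d^{-1/2})$ and makes it independent of $x_i$ under $Q$. The shifts of $\partial_zf$ are uniformly bounded and uniformly Lipschitz, and $\partial_zf(z,1)=g'(z)+o(1)$ uniformly in $z$. The central limit theorem and the law of large numbers now give, uniformly in $w$,
\[
E_Q\Delta_wf_j=\bar D\int_0^1Eg'(N+\tau\bar D)\,d\tau+o(k/\sqrt d)=\bar g(\bar D)+o(k/\sqrt d).
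\]
Since $Q\{x_j\le s\}\ge q\{s_*\}$, the law of $(x_i)_{i\ne j}$ under $G^0$ is within $C\delta$ of its law under $Q$. By (\ref{lip}), passing from $Q$ to $G^0$ changes the mean of $\Delta_wf_j$ by at most $C\delta k/\sqrt d$. Together with (\ref{gbar}), this proves (\ref{pos}).

Now divide the Poisson process with intensity $\nu'$ into the points with $w_j\le s$ and those with $w_j>s$. The maximum $Y^0$ of the first group has law $G^0$. The second group is independent of the first. It consists of independent identically distributed points $W_1,\dots,W_L$, where $L$ is an independent Poisson variable with mean $\mu=\nu'\{w_j>s\}$. By (\ref{marg}), $\mu\le C$. If $\mu=0$, then (\ref{goal}) is trivial, so let $\mu>0$. Put $W=W_1\vee\dots\vee W_L$ and $\ell=Ek(W_1)/\sqrt d$. Then
\[
E_{G'}f_j-E_{G^0}f_j=E\,\Delta_Wf_j(Y^0),\qquad k(W)\le\sum_{i\le L}k(W_i)\le LR\sqrt d .
\]
Fix an integer $L_0\ge2$ and split this expectation according to the value of $L$.
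\begin{itemize}
\item The event $L=0$ contributes zero.
\item The event $L=1$ contributes at least $c(R)\mu e^{-\mu}\ell$, by (\ref{pos}) with $R'=R$.
\item The event $2\le L\le L_0$ contributes a nonnegative amount, by (\ref{pos}) with $R'=L_0R$.
\item The event $L>L_0$ contributes at least $-C\ell\,E[L;L>L_0]\ge-C\ell\mu^2/L_0$, by (\ref{lip}).
\end{itemize}
Hence
\[
E_{G'}f_j-E_{G^0}f_j\ge\mu\ell\,\big(c(R)e^{-\mu}-C\mu/L_0\big).
\]
Since $\mu\le C$, the right side is nonnegative for some $L_0$ depending only on $q$ and $h$. We fix this $L_0$, and then choose $d_0$ and $\delta_0$. This proves (\ref{goal}). By (\ref{split}), $E_{G'}\Psi\ge-C\delta^{3/2}$, and (\ref{Psi2}) follows.

\begin{thebibliography}{99}

\bibitem{AZ} T. V. Arak, A. Yu. Zaitsev, \emph{Uniform limit theorems for sums of independent random variables}. Proc. Steklov Inst. Math. 174, 1988.

\bibitem{BR} A. A. Balkema, S. I. Resnick, Max-infinite divisibility. \emph{J. Appl. Probab.} 14 (1977), 309--319.

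\bibitem{DF} P. Diaconis, D. Freedman, A dozen de Finetti-style results in search of a theory. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 23 (1987), 397--423; Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1 (1988), 381--410.

\bibitem{FPR} M. Falk, S. A. Padoan, S. Rizzelli, Strong convergence of multivariate maxima. \emph{J. Appl. Probab.} 57 (2020), 314--331.

\bibitem{Feidt} A. Feidt, \emph{Stein's method for multivariate extremes}. Dissertation, Universit\"at Z\"urich, 2013. arXiv:1310.2564.

\bibitem{HW} W. J. Hall, J. A. Wellner, The rate of convergence in law of the maximum of an exponential sample. \emph{Statist. Neerlandica} 33 (1979), 151--154.

\bibitem{KR} E. Kaufmann, R.-D. Reiss, Strong convergence of multivariate point processes of exceedances. \emph{Ann. Inst. Statist. Math.} 45 (1993), 433--444.

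\bibitem{LM} G. Last, I. Molchanov, Efron type identities for stopping sets and Poisson hulls. arXiv:2608.06038 (2026).

\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{PS} V. I. Piterbarg, Yu. A. Scherbakova, On accompanying measures and asymptotic expansions in limit theorems for maximum of random variables. arXiv:2010.10972 (2020).

\bibitem{Reiss} R.-D. Reiss, \emph{Approximate Distributions of Order Statistics}. Springer, 1989.

\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

\bibitem{Tukey} J. W. Tukey, Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Ann. Math. Statist.} 18 (1947), 529--539.

\bibitem{Wald} A. Wald, An extension of Wilks' method for setting tolerance limits. \emph{Ann. Math. Statist.} 14 (1943), 45--55.

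\bibitem{Zuyev} S. Zuyev, Stopping sets: gamma-type results and hitting properties. \emph{Adv. Appl. Probab.} 31 (1999), 355--366.

\end{thebibliography}

\end{document}
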